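\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\bfe}{\mathbf{e}}

\title{Critical Dynamics of the On-Line Minority Game\\ with Additive Decision Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine rigorously how the on-line minority game relaxes at and near its phase transition $\alpha=\alpha_c$. We treat the full stochastic game, with random external information, unbiased initial scores, and smooth additive decision noise with exponentially bounded tails. The learning rate $\eta$ must lie below an explicit threshold ($\eta\beta\le 3/2$ for logit choice), and the limit $N\to\infty$ is taken first. In the critical region the evolution of the predictability $H$ reduces asymptotically to one explicit ordinary differential equation. At $\alpha_c$ it gives $H\propto t^{-6/5}$, and the relaxation time diverges as $|\alpha-\alpha_c|^{-5/3}$ on both sides. Below the transition the stationary volatility has a cusp $(\alpha_c-\alpha)^{2/3}|\log(\alpha_c-\alpha)|$. With time counted in rounds per information pattern, the amplitudes and scaling functions depend neither on the learning rate nor on the decision noise. The exponents are caused by the diffusion term of the Kramers--Moyal expansion: the deterministic truncation locates the transition correctly but gives different exponents.
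\end{abstract}

\section{Introduction}

In the Minority Game (MG) \cite{CZ}, $N$ agents repeatedly choose between buying and selling, and those on the less popular side win. The agents react to a public signal with $p=\alpha N$ possible values, using fixed random strategies which they rank by past performance. The model owes much of its interest to a phase transition \cite{SMR,CMZ}. For $\alpha>\alpha_c\approx0.3374$ the signal predicts the outcome. For $\alpha<\alpha_c$ the agents remove all predictability, and the system remembers its initial state. In simulations the volatility of the market has a sharp minimum near $\alpha_c$.

Theory became possible once the market history had been replaced by a random signal \cite{Cav} and decision noise had been introduced \cite{CGGS}. The transition was located in \cite{CMZ}, from deterministic continuous-time equations. Stochastic corrections were proposed in \cite{GMS,MC}. Generating functional methods then gave closed equations for the batch game \cite{HC} and, in the work of Coolen and Heimel \cite{CH}, for the on-line game. The latter authors explained why the deterministic theory gives the correct persistent order parameters above $\alpha_c$, and argued that it must fail for dynamical quantities.

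The equations of \cite{CH} contain the transients, but they involve two unknown two-time kernels and an infinite series for the noise covariance. They were solved for stationary states with a finite susceptibility (see also \cite{Book}), an assumption which fails exactly at the transition. This leaves basic questions open. How fast does a critical market become efficient? How does the relaxation time diverge? What is the shape of the volatility minimum? And do the fluctuations, which have no effect on the value of $\alpha_c$, affect the critical behaviour?

In this paper we answer these questions for unbiased initial scores, smooth additive decision noise with exponentially bounded tails, and a fixed learning rate $0<\eta\le\eta_0$. The threshold $\eta_0$ is explicit and independent of $N$. We take $N\to\infty$ first, and assume neither ergodicity nor time translation invariance. Let $n$ be the mean number of rounds played per value of the signal. We prove the following.
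\begin{itemize}
\item[(i)] At $\alpha_c$ the predictability decays as $H\sim C_Hn^{-6/5}$, with $C_H\approx0.14$.
\item[(ii)] Near $\alpha_c$ it follows explicit scaling functions of $n/n_*$, with relaxation time $n_*\approx0.061\,|\alpha-\alpha_c|^{-5/3}$ (Theorem \ref{th:main} and Corollary \ref{cor:scaling}).
\item[(iii)] As $\alpha\uparrow\alpha_c$ the stationary volatility obeys $\sigma^2-\sigma_c^2\sim C_\sigma(\alpha_c-\alpha)^{2/3}|\log(\alpha_c-\alpha)|$, with $\sigma_c^2\approx0.114$ and $C_\sigma\approx0.42$ (Theorem \ref{th:cusp}).
\end{itemize}
None of these constants depends on $\eta$ or on the decision noise. The deterministic truncation gives $4/3$ in place of $6/5$, and $3/2$ in place of $5/3$. For $\eta>\eta_0$ we obtain (i) and (ii) only under a hypothesis on the relaxation of the volatility. Multiplicative noise and the noiseless game are not covered.

The idea is to avoid the two-time kernels altogether. We couple the dynamics to the stationary states of a process in which scores are discounted at a small rate $\kappa$. Near $\alpha_c$ all these states lie close to a single ray in state space, and the undiscounted process moves along this ray at a speed given by their equation of state. That equation contains a non-analytic term, produced by the agents who are about to freeze, and this term determines the exponents.

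\section{Definitions}

\subsection{The Game and its Observables}

We use the model and the unit of time of \cite{CH}. The strategy entries $R^\mu_{ia}$, with $i\le N$, $\mu\le p=\alpha N$ and $a=1,2$, are independent uniform signs. Put $\xi_i^\mu=\frac12(R^\mu_{i1}-R^\mu_{i2})$ and $\Omega^\mu=\frac1{2\sqrt N}\sum_i(R^\mu_{i1}+R^\mu_{i2})$. The score differences start at $q_i=0$. Rounds take place at the points of a Poisson process of rate $2p/\eta$. In each round a uniform $\mu$ and independent noise variables $z_i$ with density $P$ are drawn, and
\begin{equation}
A^\mu=\Omega^\mu+\frac1{\sqrt N}\sum_j\xi_j^\mu\sgn[q_j+Tz_j],
\qquad q_i\to q_i-\frac{\eta}{\sqrt N}\,\xi_i^\mu A^\mu .
\label{eq:game}
\end{equation}
By time $t$ each pattern has been shown on average $n=2t/\eta$ times. Let $\bar A^\mu(t)$ be $1/n$ times the sum of the total bids in the rounds up to time $t$ with pattern $\mu$. The predictability measured up to time $t$ and the instantaneous volatility are
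\begin{equation}
H(t)=\lim_{N\to\infty}\frac1p\sum_\mu\E\,\bar A^\mu(t)^2,\qquad
\sigma^2(t)=\lim_{N\to\infty}\frac1p\sum_\mu\E\,A^\mu[\mathbf q(t),\mathbf z]^2 .
\label{eq:obs}
\end{equation}
Here $\E$ averages over the process and the disorder. The limits are shown to exist in section 3. Throughout, $0.3\le\alpha\le0.35$.

\subsection{Decision Noise and Learning Rate}

We fix $T>0$ and a symmetric, strictly positive density $P$ with two bounded continuous derivatives. We write
\[
f(q)=\int dz\,P(z)\sgn[q+Tz],\qquad U(q)=\int_0^qf(q')\,dq',
\]
and assume that $1-f(q)\le Ce^{-q/C}$ for $q\ge0$. Gaussian noise and logit choice, $f(q)=\tanh\beta q$, both qualify. Here and below $C$ denotes constants which may change from line to line. The threshold for the learning rate is
\begin{equation}
\eta_0=\frac{3}{2\beta}\quad\text{for logit choice},\qquad
\eta_0=\frac1{5\sup f'}\quad\text{otherwise}.
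\label{eq:eta0}
\end{equation}

\subsection{Critical Constants}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\psi(\omega)=\erf(\omega/\sqrt2)$ and $m_0(x)=\max\{-1,\min\{x,1\}\}$. We write $\E_x$ for the average over a centred Gaussian $x$ of variance $\omega^{-2}$, so that $\omega^2\E_x[xm_0]=\psi(\omega)$. Define
\[
\alpha_1(\omega)=\omega^2(1+\E_xm_0^2)=\psi+\omega^2(2-\psi)-2\omega\varphi,\qquad
\alpha_2(\omega)=2\psi(\omega)-\alpha_1(\omega).
\]
Differentiation gives
\begin{equation}
\alpha_1'=2\omega(2-\psi),\qquad \alpha_2'=4\varphi-2\omega(2-\psi),\qquad \alpha_2''=-2(2-\psi).
\label{eq:derivs}
\end{equation}
Hence $\alpha_2$ has a unique maximizer $w\approx0.4363$, at which $\alpha_1=\alpha_2=\psi$. We set
\begin{equation}
\alpha_c=\psi(w)\approx0.3374,\qquad c=\frac{\alpha_c}{w^2}-1,\qquad
\sigma_c^2=\tfrac12(1-c)\approx0.114,\qquad \epsilon=\alpha-\alpha_c .
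\end{equation}
These are the transition point and the critical persistent correlation of \cite{CMZ,CH}; the variable $y$ of \cite{CH} equals $w/\sqrt2$ there. With $K(u)=u+\varphi(u)/\Phi(u)$ and $u_+=\max\{u,0\}$, we further define
\begin{equation}
I=\int_{-\infty}^\infty du\,[K(u)^2-u_+^2]\approx2.30,\qquad b=w^3\varphi(w)I\approx0.069 .
\end{equation}
Only the next constants depend on the decision noise:
\[
J_1=\int_{-1}^1dx\,w\varphi(wx)\,xf^{-1}(x),\qquad
J_2=\int_{-1}^1dx\,w\varphi(wx)\,f^{-1}(x)^2,
\]
\begin{equation}
b_0=\frac{w^2}2\Big[J_2+\frac{J_1^2}{2-\alpha_c}\Big].
\end{equation}
For logit choice $b_0\approx0.027/\beta^2$. The only numerical facts used in the proofs are $0.3<\alpha_c<0.35$ and $\sigma_c>0.32$.

\section{Reduction to a Langevin Process}

\subsection{Accumulated Bids as State Variables}

Put $X_{i\mu}=\sqrt{2/N}\,\xi_i^\mu$, $h_\mu=\sqrt2\,\Omega^\mu$ and $y_\mu(t)=-\sqrt2\,t\bar A^\mu(t)$. Then $\mathbf q=Xy$. We introduce a convex potential and its gradient,
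\[
V(y)=h\cdot y+\sum_iU((Xy)_i),\qquad B(y)=\nabla V(y)=h+X^{\sf T}f(Xy).
\]
The game now reads as follows. Each $\mu$ has a Poisson clock of rate $2/\eta$, and when it rings
\begin{equation}
y_\mu\to y_\mu-\tfrac12\eta\,[B_\mu(y)+\zeta],\qquad
\zeta=\sum_iX_{i\mu}\big(\sgn[q_i+Tz_i]-f(q_i)\big).
\label{eq:jump}
\end{equation}
By \emph{Gaussian disorder} we mean that the $X_{i\mu}$ and $h_\mu$ are replaced by independent centred Gaussians, of variance $1/N$ and $1$ respectively.

For both kinds of disorder $\|X\|_{\rm op}\to1+\sqrt\alpha<8/5$, and $\|X\|_{\rm op}>8/5$ has exponentially small probability \cite{BS,Led}. From now on all expectations are conditioned on $\|X\|_{\rm op}\le8/5$. Since $|A^\mu|\le\sqrt N$, this does not affect (\ref{eq:obs}). For random vectors in $\mathbb R^p$ we use the inner product $(y,y')=p^{-1}\E\,y\cdot y'$ and its norm $\|y\|$, while $|y|$ is the Euclidean length. Let
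\begin{equation}
v(y)=\frac1N\sum_i[1-f((Xy)_i)^2],\qquad 2\sigma[y]^2=\|B(y)\|^2+\E\,v(y).
\label{eq:sigmadef}
\end{equation}
Uniformly in $N$, $\|B(y)\|$ is bounded, and $B$, $v$ and $\sigma^2$ are Lipschitz for the mean square norms. Since $|f|<1$, Markov's inequality bounds $\E v(y)$ away from zero when $\|y\|$ is bounded. So $\sigma[\cdot]$ is bounded, and Lipschitz on balls. Consequently
\begin{equation}
dY=-B(Y)\,dt+\sqrt\eta\,\sigma[Y]\,dW,\qquad Y(0)=0,
\label{eq:sde}
\end{equation}
with Gaussian disorder and a standard Brownian motion $W$ in $\mathbb R^p$, has a unique solution.

\subsection{Equivalence at Finite Times}

We need the following special case of the state evolution theorem for first order iterations (\cite[section 3]{Han}; see also \cite{CCM}). Let $\sqrt NX$ have i.i.d.\ centred sub-Gaussian entries of unit variance, and let
\[
y^0=0,\qquad y_\mu^{k+1}=y^k_\mu-\lambda^k_\mu B_\mu(y^k)-\gamma_\mu^k ,
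\]
for a fixed number of steps. The vectors $(h_\mu,(\lambda^k_\mu)_k,(\gamma^k_\mu)_k)$ are i.i.d.\ in $\mu$, sub-Gaussian and independent of $X$, and the $\lambda^k_\mu$ are bounded. Then $p^{-1}|y^k|^2$, $p^{-1}|B(y^k)|^2$ and $v(y^k)$ converge in probability to
\[
\E(\mathsf y^k)^2,\qquad a_k=\E(\mathsf B^k)^2,\qquad v_k=1-\E f(\mathsf q^k)^2 .
\]
The scalar variables obey $\mathsf y^0=0$, $\mathsf y^{k+1}=\mathsf y^k-\lambda^k\mathsf B^k-\gamma^k$ and
\begin{equation}
\mathsf q^k=\mathsf z^k+\alpha\sum_{j<k}\E\Big[\frac{\partial\mathsf y^k}{\partial\mathsf u^j}\Big]f(\mathsf q^j),\qquad
\mathsf B^k=h+\mathsf u^k+\sum_{j\le k}\E\Big[\frac{\partial f(\mathsf q^k)}{\partial\mathsf z^j}\Big]\mathsf y^j .
\label{eq:SE}
\end{equation}
Here $\mathsf z$ and $\mathsf u$ are centred Gaussian sequences, independent of $(h,\lambda,\gamma)$, with $\E\mathsf z^j\mathsf z^k=\alpha\E\mathsf y^j\mathsf y^k$ and $\E\mathsf u^j\mathsf u^k=\E f(\mathsf q^j)f(\mathsf q^k)$. (In \cite{Han} the variables $(h,\lambda,\gamma)$ are held fixed. The law of large numbers gives the form stated.)

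\begin{proposition}\label{pr:red}
For all $\eta,t>0$ the limits (\ref{eq:obs}) exist, and
\[
2t^2H(t)=\lim_{N\to\infty}\|Y(t)\|^2,\qquad \sigma(t)=\lim_{N\to\infty}\sigma[Y(t)].
\]
\end{proposition}

\begin{proof}
\emph{Step 1: central limit replacements.} Consider sums of independent centred variables bounded by $C/\sqrt N$, with total variance at most $2$. Their quadratic Wasserstein distance to the Gaussian of equal variance tends to zero uniformly, by Lindeberg's theorem and a subsequence argument.

Given $X$, the $h_\mu$ are independent sums of this kind, with variances tending to $1$ in mean square. So $h$ is within $o(1)$, in the norm $\|\cdot\|$, of a standard Gaussian vector independent of $X$. Likewise we can mark each ring of a clock with an independent standard Gaussian $g$, and generate $\zeta$ from $g$ by the quantile coupling. Then $\zeta-\sqrt{v_\mu}\,g$ has conditional mean square $o(1)$, where $v_\mu=\sum_iX_{i\mu}^2[1-f(q_i)^2]$.

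The matrix with entries $X_{i\mu}^2-1/N$ consists of independent signs divided by $N$, so its operator norm has mean square $O(1/N)$. Therefore
\begin{equation}
\E\sup_y\frac1p\sum_\mu[v_\mu(y)-v(y)]^2=O(1/N).
\label{eq:vmu}
\end{equation}
In particular, the average defining $\sigma^2(t)$ in (\ref{eq:obs}) equals $\sigma[y(t)]^2+o(1)$.

\emph{Step 2: two discretizations with equal limits.} Fix a small $\Delta>0$ and put $\pi_0=1-e^{-2\Delta/\eta}$. Take $h$ Gaussian, independent Bernoulli($\pi_0$) variables $n_\mu^k$, and independent standard Gaussians $g_\mu^k$. Consider $y^{k+1}=y^k-\frac12\eta\pi_0B(y^k)-M^k$, with either
\begin{align}
M^k_\mu&=\tfrac12\eta\big[(n_\mu^k-\pi_0)B_\mu(y^k)+n_\mu^k\sqrt{v_k}\,g_\mu^k\big]&&\text{and the $X$ of the game, or}\label{eq:schemeG}\\
M^k_\mu&=\tfrac12\eta\big[\pi_0(1-\pi_0)a_k+\pi_0v_k\big]^{1/2}g_\mu^k&&\text{and Gaussian $X$.}\label{eq:schemeL}
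\end{align}
The numbers $a_k,v_k$ are defined recursively by the state evolution of the scheme in question. The state evolution limits also hold in expectation, because $|y^k|^2+|B(y^k)|^2\le C_k(p+|h|^2+\sum_{j<k}|g^j|^2)$.

In both scalar processes $M^k$ and its derivatives with respect to $\mathsf u$ have mean zero, given $h$, $\mathsf u$ and $(n^j,g^j)_{j<k}$. Thus the $M^k$ are orthogonal to each other and to $h,\mathsf u$, and they do not contribute to $\E[\partial\mathsf y^k/\partial\mathsf u^j]$. In both processes $\E(M^k)^2=\frac14\eta^2[\pi_0(1-\pi_0)a_k+\pi_0v_k]$. Since $\mathsf y^k$ and $\mathsf B^k$ are linear combinations of $h$, $\mathsf u^j$ and $M^j$ with deterministic coefficients, induction on $k$ shows that all covariances and mean derivatives in (\ref{eq:SE}) agree for the two schemes. So $\|y^k\|$ and $\sigma[y^k]$ have the same limits in both.

\emph{Step 3: discretization errors.} For $k\Delta\le t$ the norms $\|y^k\|$ are bounded uniformly in $\Delta$, so the $v_k$ are bounded away from zero. Couple (\ref{eq:schemeG}) to the game by letting $n^k_\mu$ indicate that clock $\mu$ rings in $(k\Delta,(k+1)\Delta]$, and letting $g^k_\mu$ be the mark of the first such ring, if there is one.

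The game has drift $-B(y)$. Its martingale part is the compensated Poisson integral of $-\frac12\eta(B_\mu+\zeta)$. On the $k$-th interval replace $B_\mu+\zeta$ by $B_\mu(y^k)+\sqrt{v_k}\,g$. By step 1 and the convergence $v(y^k)\to v_k$, the integrand changes in mean square by at most $C\|y(s)-y^k\|^2+o(1)$. The resulting integral differs from $-M^k$ by a conditionally centred term of squared norm $O(\Delta^2)$, due to repeated rings. Also $\|y(s)-y(k\Delta)\|^2\le C\Delta$ on the interval. The martingale isometry now gives, for $d_k=\|y(k\Delta)-y^k\|^2$,
\[
d_k\le C\Delta\sum_{j<k}d_j+C\Delta+o(1),\qquad\text{hence}\qquad d_k\le C\Delta+o(1).
\]
Couple (\ref{eq:schemeL}) to (\ref{eq:sde}) by taking $-\sqrt\Delta\,g^k$ to be the increments of $W$. The amplitude in (\ref{eq:schemeL}) is $\sqrt{\eta\Delta}\,\sigma[y^k](1+O(\Delta))+o(1)$, so the same estimate applies. Letting $N\to\infty$ and then $\Delta\to0$ proves existence and equality of the limits.
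\end{proof}

\section{Gibbs States Near the Transition}

\subsection{The Saddle-Point Equations}

From here on the disorder is Gaussian. For $\kappa,\Theta>0$ let $\nu$ be the probability measure on $\mathbb R^p$ proportional to $\exp\{-[V(y)+\frac12\kappa|y|^2]/\Theta\}$. We call it a Gibbs state. It is the stationary law of the discounted process
\begin{equation}
dY^\kappa=-[B(Y^\kappa)+\kappa Y^\kappa]\,dt+\sqrt{2\Theta}\,dW .
\label{eq:ref}
\end{equation}
We always start (\ref{eq:ref}) from $\nu$, and drive it by the same $W$ as (\ref{eq:sde}). Temperatures are restricted to $0<\Theta\le\Theta_0$, with $\Theta_0$ arbitrary but fixed.

The measure $\nu$ is the Shcherbina--Tirozzi model with $p$ spins, $N$ constraints and constraint function $u(s)=-U(\sqrt\alpha s)/\Theta$. This $u$ is concave and non-positive, with four bounded derivatives. Under these conditions the replica-symmetric equations have a unique solution, to which the overlaps and their conjugates converge in mean square (\cite{ST}, \cite[chapter 3]{Tal}; see also \cite[equations (17)--(20) and Theorem 3.3]{BCPS}). To state the result in our variables, write the overlap as $\Lambda^2/(\alpha\omega^2)$ and the self-overlap as
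\begin{equation}
r^2=\frac{\Lambda^2}{\alpha\omega^2}+\frac{\Theta\Lambda}{\alpha},\qquad \Lambda,\omega>0 .
\label{eq:r}
\end{equation}
Let $\bra\cdot\ket_x$ be the single-agent average with weight $e^{-W_x(q)/\Theta}$, where
\[
W_x(q)=U(q)-xq+q^2/(2\Lambda),
\]
and put $m(x)=\bra f\ket_x$. Then, in mean square,
\[
p^{-1}|y|^2\to r^2,\qquad N^{-1}\sum_i(\Theta f'-f^2)(q_i)\to\E_x\bra\Theta f'-f^2\ket_x,
\]
and the parameters satisfy
\[
\alpha=\omega^2(1+\E_xm^2),\qquad \alpha/\Lambda=\kappa+\E_x\big[\bra f'\ket_x-(\bra f^2\ket_x-m^2)/\Theta\big].
\]

Integration by parts in $q$ gives $\bra q\ket_x=\Lambda(x-m)$, and shows that the last square bracket equals $m'(x)/\Lambda$. After a Gaussian integration by parts in $x$ the equations become
\begin{equation}
\alpha=\omega^2(1+\E_xm^2),\qquad \kappa\Lambda=\alpha-\omega^2\E_x[xm].
\label{eq:RS}
\end{equation}
In particular $\alpha/2\le\omega^2\le\alpha$. Integration by parts in $y$ gives
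\begin{equation}
(Y^\kappa,B+\kappa Y^\kappa)=\Theta,\qquad \|B+\kappa Y^\kappa\|^2=\Theta\big(p^{-1}\E\operatorname{Tr}\nabla^2V+\kappa\big).
\label{eq:virial}
\end{equation}
Here $p^{-1}\E\operatorname{Tr}\nabla^2V=N^{-1}\sum_i\E f'(q_i)+o(1)$. Inserting this in (\ref{eq:sigmadef}), we find that $\sigma[Y^\kappa]$ has a limit $\sigma_\nu$, given by
\begin{equation}
\sigma_\nu^2=1-\frac{\alpha}{2\omega^2}+\frac{\alpha\Theta}{2\Lambda}-\kappa\Theta+\frac12\kappa^2r^2 .
\label{eq:sigmanu}
\end{equation}
We measure the deviation of $m$ from $m_0$ by
\[
D_1=\E_x[m_0^2-m^2],\qquad D_2=\E_x[(x-m)^2-(x-m_0)^2].
\]
For $x\ge0$ both $m$ and $\bra q\ket_x$ are non-negative, so $0\le m\le m_0$. By symmetry both integrands are non-negative for all $x$. Equations (\ref{eq:RS}) are equivalent to
\begin{align}
\alpha_1(\omega)-\alpha_1(w)&=\epsilon+\omega^2D_1,\label{eq:RS1}\\
2\kappa\Lambda&=\epsilon+[\alpha_2(w)-\alpha_2(\omega)]+\omega^2D_2 .\label{eq:RS2}
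\end{align}

\subsection{Agents on the Verge of Freezing}

For large $\Lambda$, agents with $|x|<1$ are fickle and those with $|x|>1$ are frozen. Between them lies a layer of width $\delta=\sqrt{\Theta/\Lambda}$, in which the score makes long excursions to one side and is effectively reflected at zero. This layer contributes a term of order $\delta^3$ to $D_2$.

\begin{lemma}\label{le:layer}
Consider a sequence of parameters with $\Lambda\to\infty$, $\Theta\le\Theta_0$ and $\alpha/2\le\omega^2\le\alpha$. Put $\Gamma=\Theta^{3/2}\Lambda^{1/2}$. Then $\Lambda D_1\le C(1+\Theta\log\Lambda)$. If $\omega\to w$, then
\begin{equation}
\Lambda^2D_2=J_2+2w\varphi(w)I\,\Gamma+o(1+\Gamma),\qquad (\Lambda D_1)^2=4J_1^2+o(1+\Gamma).
\label{eq:D}
\end{equation}
If moreover $\Theta$ has a positive limit, then $\Lambda D_1\sim2w\varphi(w)\,\Theta\log\Lambda$.
\end{lemma}

\begin{proof}
Write $Q(x)=\bra q\ket_x$ and $Q_0(x)=\Lambda(x-1)_+$, so that
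\[
\Lambda D_1=2\E_x[(Q-Q_0)(m_0+m);\,x>0],\qquad \Lambda^2D_2=2\E_x[Q^2-Q_0^2;\,x>0].
\]
We compare with the hard wall measure on $q>0$, with potential $(1-x)q+q^2/(2\Lambda)$. This is a truncated Gaussian with mean
\[
Q_1(x)=\Lambda\delta\,K(u),\qquad u=(x-1)/\delta .
\]
We use standard properties of the Mills ratio: $K'=1-K\varphi/\Phi\in(0,1)$, $K(u)\le1/|u|$ for $u<0$, and $|u|K(u)\to1$ as $u\to-\infty$. The first implies that the hard wall density at zero is at most $1/Q_1$.

For $q>a\ge0$ we have $W_x'(q)\ge f(a)-x+(q-a)/\Lambda$. Conditioning on $q>a$ can only raise the mean, and a monotone likelihood ratio implies stochastic order. Hence
\begin{equation}
Q(x)\le a+Q_1(x+1-f(a)).
\label{eq:upper}
\end{equation}
Conversely, $W_x'(q)\le1-x+q/\Lambda$ for all $q$. So the mean conditioned on $q>0$ is at least $Q_1$, and the density at zero is at most $1/Q_1$. If $x\ge\frac12$, then $W_x'\le-\frac12$ for $q<0$. The event $q<0$ then has probability at most $2\Theta/Q_1$, and the mean of $|q|$ conditioned on it is at most $2\Theta$. Thus
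\begin{equation}
Q(x)\ge Q_1(x)-4\Theta\qquad(x\ge\tfrac12).
\label{eq:lower}
\end{equation}
Put $\ell=\log\Lambda$ and $x_*=(\delta+1/\Lambda)\ell^2\to0$. Since $\Theta\le(1+\Gamma)\Lambda^{-1/3}$, any power of $\ell$ times $\Theta$ is $o(1+\Gamma)$. We distinguish three regions.

\emph{Frozen agents, $x>1+x_*$.} The single-agent measure stochastically dominates the Gaussian with mean $Q_0$ and standard deviation $\Lambda\delta$. Also $Q_0\ge(\Lambda\delta+1)\ell^2$. Splitting at $q=Q_0/2$ gives
\[
Q-Q_0=\Lambda\bra1-f\ket_x\le C\Lambda e^{-\ell^2/C}.
\]
As $Q+Q_0\le2\Lambda x$, this region contributes $o(1)$ to both quantities.

\emph{The layer, $|x-1|\le x_*$.} Take $a=C\ell$ in (\ref{eq:upper}), with $1-f(a)\le1/\Lambda$. Since $Q_1$ is $\Lambda$-Lipschitz, (\ref{eq:upper}) and (\ref{eq:lower}) give $|Q-Q_1|\le C\ell$. Also $Q_1\le C\Lambda x_*$. Replacing $Q$ by $Q_1$ therefore changes $\int Q^2dx$ by at most
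\[
C\Lambda x_*^2\ell\le C(\Theta+1/\Lambda)\ell^5=o(1+\Gamma).
\]
Since $\Lambda^2\delta^3=\Gamma$ and $x_*/\delta\to\infty$, the integrals over the layer obey
\begin{align*}
\int(Q_1^2-Q_0^2)\,dx&=\Gamma\,[I+o(1)],\\
\int(Q-Q_0)\,dx&\le Cx_*\ell+C\Theta\log(x_*/\delta)\le o(1)+C\Theta\log\ell .
\end{align*}
If $\omega\to w$, the density of $x$ in the layer tends uniformly to $w\varphi(w)$. This gives the term with $I$ in (\ref{eq:D}).

\emph{Fickle agents, $0\le x<1-x_*$.} For $0<\theta\le\frac12$ choose $a$ in (\ref{eq:upper}) with $1-f(a)=\theta(1-x)$. Then
\begin{equation}
0\le Q(x)\le C\log\frac C{\theta(1-x)}+\frac{\Theta}{(1-\theta)(1-x)} .
\label{eq:fickle}
\end{equation}
The first term is square integrable on $(0,1)$. On this region the second has integral at most $C\Theta\ell$, and square integral at most $4\Theta^2/x_*\le4\Gamma/\ell^2$. This proves the bound on $D_1$. It also proves (\ref{eq:D}) when $\Gamma\to\infty$.

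If $\Gamma$ is bounded, then $\Theta\ell\to0$, and Laplace's method gives $Q(x)\to f^{-1}(x)$ for each $x\in[0,1)$. By (\ref{eq:fickle}), $Q$ restricted to this region converges to $f^{-1}$ in $L^2(0,1)$. Also $m_0+m\to2x$. The contributions to $\Lambda^2D_2$ and $\Lambda D_1$ thus tend to $J_2$ and $2J_1$. Passing to subsequences gives (\ref{eq:D}) in general.

Finally let $\Theta$ have a positive limit. On $[1-\theta,1-x_*]$, (\ref{eq:lower}) gives $Q\ge(1-o(1))\Theta/(1-x)-4\Theta$, and $m_0+m=2x-o(1)$. Combine this with (\ref{eq:fickle}), use $\log(1/x_*)\sim\ell/2$, and let $\theta\to0$. The result is $\Lambda D_1\sim2w\varphi(w)\Theta\ell$.
\end{proof}

\subsection{The Equation of State}

\begin{proposition}\label{pr:eos}
As $\epsilon\to0$ and $\kappa\downarrow0$, uniformly in $0<\Theta\le\Theta_0$, one has $\Lambda\to\infty$, $\omega\to w$, $r\sim\Lambda/(w\sqrt{\alpha_c})$, $\sigma_\nu\to\sigma_c$, and
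\begin{equation}
\kappa\Lambda=(1+o(1))\,\frac\epsilon2+(1+o(1))\Big[b\Big(\frac\Theta\Lambda\Big)^{3/2}+\frac{b_0}{\Lambda^2}\Big].
\label{eq:eos}
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\Lambda$ stays bounded along a sequence. The last two terms of (\ref{eq:RS2}) are non-negative, so $D_2\to0$. But for $1\le x\le2$ the variable $q$ has mean at most $2\Lambda$, and variance at most $\Lambda\Theta$ because $W_x''\ge1/\Lambda$. So $1-m$ is bounded away from zero there. This contradicts $D_2\ge\E_x[(1-m)^2;1\le x\le2]$. Hence $\Lambda\to\infty$.

Lemma \ref{le:layer} now gives $D_1\to0$. By (\ref{eq:RS1}) and (\ref{eq:derivs}), $\omega\to w$ and
\begin{equation}
\omega-w=(1+o(1))\frac{\epsilon+\omega^2D_1}{2w(2-\alpha_c)},\qquad
\alpha_2(w)-\alpha_2(\omega)=(1+o(1))\frac{w^2D_1^2}{4(2-\alpha_c)}+o(1)\,\epsilon .
\label{eq:omega}
\end{equation}
Inserting this and (\ref{eq:D}) in (\ref{eq:RS2}) gives (\ref{eq:eos}). In particular $\kappa\Lambda\to0$. The remaining claims follow from (\ref{eq:r}) and (\ref{eq:sigmanu}).
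\end{proof}

We call a Gibbs state \emph{self-consistent} if $\Theta=\frac12\eta\sigma_\nu^2$, and we put $\Theta_c=\frac12\eta\sigma_c^2$. Such states exist for all small $|\epsilon|$ and $\kappa$, uniformly in $\eta\le\eta_0$. To see this, note that the distance $d$ between two processes (\ref{eq:ref}) at temperatures $\Theta$ and $\Theta'$ obeys
\[
\tfrac12\tfrac{d}{dt}d^2\le-\kappa d^2+(\sqrt\Theta-\sqrt{\Theta'})^2 ,
\]
by convexity of $V$. Letting $t\to\infty$ shows that $\sigma_\nu^2$ is continuous in $\Theta$. Since $\sigma_\nu\to\sigma_c$ uniformly, the intermediate value theorem gives a self-consistent $\Theta\in[\frac12\Theta_c,\frac32\Theta_c]$. It satisfies $\Theta/\Theta_c\to1$, so (\ref{eq:eos}) holds for this state with $\Theta_c$ in place of $\Theta$.

\section{Comparison of the Process with the Gibbs States}

\subsection{Alignment of the Gibbs States}

\begin{lemma}\label{le:align}
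Let $y$ and $y'$ be distributed, given the disorder, according to two Gibbs states with radii $r$ and $r'$. Put $\theta^2=|\epsilon|+1/(r+r')$. Then, uniformly over all couplings,
\[
\limsup_{N\to\infty}\|y-y'\|^2\le(r-r')^2+C\theta\,(r+r')^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\theta$ is small. Gordon's inequality \cite{Gor,TOH} states the following. Let $G$ be a standard Gaussian matrix, $z$ and $g$ independent standard Gaussian vectors, and $F$ a continuous function on a product of compact sets. Then for every $a$
\[
\Pr\Big[\min_y\max_s\,(s\cdot Gy+F)<a\Big]\le2\Pr\Big[\min_y\max_s\,(|y|\,z\cdot s+|s|\,g\cdot y+F)\le a\Big].
\]
Apply this given $h$, with $|y|=1$, $s\in[-1,1]^N$, $G=\sqrt NX$ and $F=\lambda\sqrt N\,h\cdot y$ for a fixed $\lambda$. On the right choose $s_i=m_0(z_i/w)$, for which $z\cdot s/N\to\alpha_c/w$ and $|s|^2/N\to c$. It follows that, with probability tending to one, for all $y$
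\[
\lambda\,h\cdot y+\sum_i|(Xy)_i|\ge\sqrt N\,|y|\,\Big[\frac{\alpha_c}w-\sqrt{\alpha(\lambda^2+c)}-\theta^2\Big].
\]
For $\lambda=1\pm\theta$ the square root is $\alpha_c/w\pm w\theta+O(\theta^2)$. Put $V_0(y)=h\cdot y+\sum_i|(Xy)_i|$ and $S(y)=h\cdot y+w\sqrt N|y|$. The two inequalities together say that
\[
|S(y)|\le V_0(y)/\theta+C\theta\sqrt N|y| .
\]
Apply this to $y$, $y'$ and $y+y'$. Since $V_0$ is subadditive,
\begin{align*}
w\sqrt N\big(|y|+|y'|-|y+y'|\big)&=S(y)+S(y')-S(y+y')\\
&\le\frac2\theta[V_0(y)+V_0(y')]+C\theta\sqrt N(|y|+|y'|).
\end{align*}
The function $|q|-qf(q)$ is bounded, so $V_0(y)\le y\cdot B(y)+CN$. By (\ref{eq:virial}), $\E V_0\le CN$ in every Gibbs state. Now divide by $N$ and take expectations. The exceptional event contributes $o(1)$, since all terms are bounded in mean square. Using $1/\theta\le\theta(r+r')$ we obtain $\liminf\|y+y'\|\ge(1-C\theta)(r+r')$. The parallelogram law completes the proof.
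\end{proof}

\subsection{Contraction}

The temperature of (\ref{eq:sde}) depends on the state of the process. The next lemma controls this feedback. It is the reason for the threshold (\ref{eq:eta0}).

\begin{lemma}\label{le:contract}
Let $\eta\le\eta_0$, let $|\epsilon|$ and $\kappa$ be small, and let $\nu$ be self-consistent. Then, up to an error which vanishes as $N\to\infty$, uniformly in $t$,
\begin{equation}
\frac12\frac d{dt}\|Y-Y^\kappa\|^2\le\kappa\,(Y-Y^\kappa,Y^\kappa)-\frac{\eta_0}{48}\,(\sigma[Y]-\sigma_\nu)^2 .
\label{eq:contract}
\end{equation}
In particular, in the limit $N\to\infty$ the distance $\|Y-Y^\kappa\|$ grows at rate at most $\kappa r$.
\end{lemma}

\begin{proof}
It\^o's formula gives
\begin{equation}
\frac12\frac d{dt}\|Y-Y^\kappa\|^2=\kappa\,(Y-Y^\kappa,Y^\kappa)-\mathcal B+\frac12\big(\sqrt\eta\,\sigma[Y]-\sqrt{2\Theta}\big)^2 ,
\label{eq:ito}
\end{equation}
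where, with $q=XY$ and $\tilde q=XY^\kappa$,
\[
\mathcal B=p^{-1}\E\sum_i(q_i-\tilde q_i)[f(q_i)-f(\tilde q_i)]\ge0 .
\]
Write $\sigma=\sigma[Y]$ and $\tilde\sigma=\sigma[Y^\kappa]$, so that $\tilde\sigma\to\sigma_\nu$. It suffices to show that $\eta_0(\sigma-\tilde\sigma)^2\le\frac{48}{25}\mathcal B$.

For general $f$ put $d^2=N^{-1}\E|f(q)-f(\tilde q)|^2\le\alpha\,\mathcal B\sup f'$. From (\ref{eq:sigmadef}),
\[
2|\sigma^2-\tilde\sigma^2|\le\sqrt2\,(\sigma+\tilde\sigma)\,\frac{8d}{5\sqrt\alpha}+2d .
\]
We have $\tilde\sigma>0.32$ for large $N$, and $\alpha\le0.35$. Hence
\[
(\sigma-\tilde\sigma)^2\le\Big(\frac{8}{5\sqrt2}+\frac{\sqrt\alpha}{\tilde\sigma}\Big)^2\mathcal B\sup f'\le9\,\mathcal B\sup f'=\frac{9\mathcal B}{5\eta_0}.
\]

For logit choice the curve $q\mapsto(\tanh\beta q,\sech\beta q)$ has speed $\sqrt{\beta f'}$. By the Cauchy--Schwarz inequality its squared chords are at most $\beta(q-\tilde q)[f(q)-f(\tilde q)]$. The triangle inequality then gives
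\[
2(\sigma-\tilde\sigma)^2\le\|B(Y)-B(Y^\kappa)\|^2+N^{-1}\E|\sech\beta q-\sech\beta\tilde q|^2\le(\tfrac85)^2\beta\,\mathcal B .
\]
With $\eta_0=3/(2\beta)$ this is the required bound.
\end{proof}

\section{Solution of the Critical Dynamics}

\subsection{The Macroscopic Law}

Let $L(t)$ be the positive solution of
\begin{equation}
\frac{dL}{dt}=G(L)\equiv\frac{\alpha-\alpha_c}2+b\Big(\frac{\eta\sigma_c^2}{2L}\Big)^{3/2}+\frac{b_0}{L^2},\qquad L(0^+)=0 .
\label{eq:ODE}
\end{equation}

\begin{theorem}\label{th:main}
Consider the game (\ref{eq:game}) started from $\mathbf q=0$, with decision noise as in section 2.2.

(a) Let $t\to\infty$ and $\alpha\to\alpha_c$, at arbitrary relative speeds. Then, uniformly in $0<\eta\le\eta_0$,
\begin{equation}
H(t)=(1+o(1))\,\frac{L(t)^2}{2\alpha_cw^2\,t^2}.
\label{eq:main}
\end{equation}

(b) For any fixed $\eta>0$, (\ref{eq:main}) holds along every sequence $t\to\infty$, $\alpha\to\alpha_c$ for which $\int_0^t(\sigma(s)-\sigma_c)^2ds=o(L(t)^2)$.
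\end{theorem}

\begin{proof}
(a) Take any sequence of parameters $(\alpha,\eta,t)$ as in the statement. It suffices to prove (\ref{eq:main}) along a subsequence. Below, $o(1)$ refers to taking $N\to\infty$ first, and then the limit along the sequence.

On any bounded interval $G$ is eventually bounded below by a positive constant, so $L=L(t)\to\infty$. Put $\rho=L/(w\sqrt{\alpha_c})$. By Proposition \ref{pr:red} we must show that $\|Y(t)\|=(1+o(1))\rho$.

\medskip\noindent\emph{Case I: $t\epsilon/L$ is bounded below.}

\emph{The limiting flow.} The function $\hat F(R)=tG(LR)/L$ has the form $A+A'R^{-3/2}+A''R^{-2}$, with $A',A''\ge0$. It is non-increasing, and $\int_0^1dR/\hat F=1$. Hence $0<\hat F(1)\le1$, and the three coefficients are bounded. Along a subsequence they converge, and define a function $F$.

We have $F(1)>0$. Otherwise $F(R)\le C(1-R)$ near $R=1$, which contradicts Fatou's lemma. Dominated convergence now gives $\int_0^1dR/F=1$. So the solution of $dR/d\tau=F(R)$ with $R(0^+)=0$ reaches $R(1)=1$.

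\emph{The reference states.} Fix $R\in(0,1]$, and take a self-consistent Gibbs state with $\kappa=F(R)/(Rt)$. Write $\Lambda=L\hat R$. Multiplying (\ref{eq:eos}) by $t/L$ gives
\[
F(R)\,\hat R/R=(1+o(1))A+(1+o(1))(A'\hat R^{-3/2}+A''\hat R^{-2}).
\]
The right side is at most $F(R)+o(1)$ if $\hat R\ge R$, and at least $F(R)-o(1)$ if $\hat R\le R$. Since $F(R)>0$, this forces $\hat R\to R$. The state therefore has radius $r\sim R\rho$.

Let $\bfe$ be a sample from the state belonging to $R=1$, divided by its norm $\|\cdot\|$. By Lemma \ref{le:align}, for each fixed $R$ we have $\|Y^\kappa(s)/\rho-R\bfe\|=o(1)$, uniformly in $s$.

Put $Z(\tau)=Y(t\tau)/\rho$ and $\Pi(\tau)=(Z(\tau),\bfe)$. For each fixed $R$ and all $0\le\tau\le\tau'\le1$, Lemma \ref{le:contract} gives
\begin{equation}
\|Z(\tau')-R\bfe\|\le\|Z(\tau)-R\bfe\|+F(R)(\tau'-\tau)+o(1).
\label{eq:ineq1}
\end{equation}
Taking $R=1$ and $\tau=0$ shows that $\|Z\|\le3+o(1)$. So we may also replace $Y^\kappa/\rho$ by $R\bfe$ in the integrated form of (\ref{eq:contract}):
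\begin{equation}
\|Z(\tau')-R\bfe\|^2\le\|Z(\tau)-R\bfe\|^2+2F(R)\int_\tau^{\tau'}[\Pi(s)-R]\,ds+o(1).
\label{eq:ineq2}
\end{equation}

\emph{Following the flow.} Let $\mathcal D(\tau)=\|Z(\tau)-R(\tau)\bfe\|^2$. Fix $0<a<\frac12$ and a small $\Delta>0$. For $a\le\tau\le1-\Delta$ apply (\ref{eq:ineq2}) with $R=R(\tau)$ and $\tau'=\tau+\Delta$. Since $R(\tau+\Delta)=R(\tau)+\Delta F(R(\tau))+O(\Delta^2)$, we find
\[
\mathcal D(\tau+\Delta)-\mathcal D(\tau)\le2F(R(\tau))\int_0^\Delta[\Pi(\tau+s)-\Pi(\tau+\Delta)]\,ds+C_a\Delta^2+o(1).
\]
Integrate over $\tau\in[a,1-\Delta]$. All terms are bounded, so the $o(1)$ remains $o(1)$ by dominated convergence. The function $F(R(\tau))$ is Lipschitz on $[a,1]$, and $\Pi$ is bounded. A shift of the variable $\tau$ therefore shows that the first term on the right integrates to at most $C_a\Delta^2$. Hence
\[
\frac1\Delta\int_{1-\Delta}^1\mathcal D\,d\tau\le\frac1\Delta\int_a^{a+\Delta}\mathcal D\,d\tau+C_a\Delta+o(1).
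\]
By (\ref{eq:ineq1}), $\mathcal D(\tau')\le\mathcal D(\tau)+C_a(\tau'-\tau)+o(1)$ for $a\le\tau\le\tau'\le1$. It follows that $\mathcal D(1)\le\mathcal D(a)+C_a\Delta+o(1)$.

Finally, (\ref{eq:ineq1}) with $\tau=0$, $\tau'=a$ and $R=R(a)$ gives
\[
\sqrt{\mathcal D(a)}\le R(a)+aF(R(a))+o(1)\le2R(a)+o(1),
\]
because $F$ is non-increasing. Let $\Delta\to0$ and then $a\to0$. We obtain $\mathcal D(1)=o(1)$. Thus $Y(t)$ is within $o(\rho)$ of a Gibbs sample of radius $(1+o(1))\rho$, which proves the claim in this case.

\medskip\noindent\emph{Case II: $t\epsilon/L\to-\infty$.}

Let $L_\infty$ be the zero of $G$, and put $t_1=L_\infty/|\epsilon|\to\infty$. The ratio $\varrho(u)=L(ut_1)/L_\infty<1$ obeys
\[
d\varrho/du=\tfrac12[\vartheta\varrho^{-3/2}+(1-\vartheta)\varrho^{-2}-1]
\]
for some $\vartheta\in[0,1]$. So $\varrho\ge\varrho_0$, where $\varrho_0$ is the solution for $\vartheta=1$. This function is concave and tends to $1$. Since $ut_1|\epsilon|/L(ut_1)\le u/\varrho_0(u)$, bounded values of $u$ belong to case I. In the present case we therefore have $t/t_1\to\infty$ and $L\sim L_\infty$.

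Take a self-consistent state with $\kappa=t^{-2}$, and write $\Lambda=L_\infty\hat R$. Equation (\ref{eq:eos}) becomes
\[
2\kappa t_1\hat R=-(1+o(1))+(1+o(1))[\vartheta\hat R^{-3/2}+(1-\vartheta)\hat R^{-2}].
\]
The left side is positive and $\kappa t_1\to0$. Hence $\hat R\to1$ and $r\sim\rho$.

Fix $u>0$. By case I, applied at time $ut_1$, and by Lemma \ref{le:align},
\[
\|Y(ut_1)-Y^\kappa(ut_1)\|\le[1-\varrho_0(u)+o(1)]\,\rho .
\]
By Lemma \ref{le:contract} this distance grows by at most $\kappa tr=o(\rho)$ up to time $t$. Letting $u\to\infty$ completes the proof of (a).

\medskip
(b) Use Gibbs states with $\Theta=\Theta_c$ throughout. In place of Lemma \ref{le:contract} use (\ref{eq:ito}) and $\mathcal B\ge0$. The integrated inequality acquires the extra term $\frac12\eta\int_0^t(\sigma(s)-\sigma_c)^2ds=o(\rho^2)$, which is absorbed in the errors above. In case II the hypothesis also holds at time $ut_1$, because $L(ut_1)\ge\varrho_0(u)L(t)$.
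\end{proof}

\subsection{Exponents and Scaling Functions}

For fixed $\eta>0$ the term with $b_0$ in (\ref{eq:eos}) can be absorbed in the $o(1)$. The proof above then applies unchanged with $b_0=0$ in (\ref{eq:ODE}). At $\epsilon=0$ this gives $L=(\frac52bt)^{2/5}\Theta_c^{3/5}$. For $\epsilon\ne0$ we measure $L$ in units of $\Theta_c(2b/|\epsilon|)^{2/3}$. Since $\Theta_c/t=\sigma_c^2/n$, the learning rate drops out.

\begin{corollary}\label{cor:scaling}
In the setting of Theorem \ref{th:main}, fix $0<\eta\le\eta_0$ and let $n=2t/\eta\to\infty$. At $\alpha=\alpha_c$,
\begin{equation}
H\sim\frac{(5b/2)^{4/5}}{2\alpha_cw^2}\Big(\frac{\sigma_c^2}n\Big)^{6/5}.
\label{eq:crit}
\end{equation}
If instead $\alpha\to\alpha_c$ from above $(+)$ or from below $(-)$, at any speed, then
\begin{equation}
H\sim\frac{(\alpha-\alpha_c)^2}{8\alpha_cw^2}\Big[\frac{\Psi_\pm(n/n_*)}{n/n_*}\Big]^2,\qquad
n_*=2\sigma_c^2(2b)^{2/3}\,|\alpha-\alpha_c|^{-5/3},
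\label{eq:scaling}
\end{equation}
where $\Psi_\pm'=\Psi_\pm^{-3/2}\pm1$ and $\Psi_\pm(0^+)=0$.
\end{corollary}

For $n\ll n_*$ both branches reduce to (\ref{eq:crit}). For $n\gg n_*$ the predictability saturates at $\epsilon^2/(8\alpha_cw^2)$ above the transition, and decays as $|\epsilon|^{-4/3}n^{-2}$ below it. By Theorem \ref{th:main}(b), the law (\ref{eq:crit}) also holds for any larger learning rate at which $\sigma(t)-\sigma_c=o(t^{-1/10})$.

\section{The Volatility}

\begin{theorem}\label{th:cusp}
In the setting of Theorem \ref{th:main}, fix $0<\eta\le\eta_0$. For all $\alpha\le\alpha_c$ sufficiently close to $\alpha_c$, the stationary volatility
\[
\sigma_\alpha^2=\lim_{t\to\infty}\frac1t\int_0^t\sigma^2(s)\,ds
\]
exists. It equals $\sigma_c^2$ at $\alpha=\alpha_c$, and as $\alpha\uparrow\alpha_c$
\begin{equation}
\sigma_\alpha^2-\sigma_c^2\sim\frac{\alpha_c}3\Big(\frac{\alpha_c-\alpha}{2b}\Big)^{2/3}\log\frac1{\alpha_c-\alpha}.
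\label{eq:cusp}
\end{equation}
\end{theorem}

\begin{proof}
Take a self-consistent state. In the limit $N\to\infty$, Lemma \ref{le:contract} gives $\|Y(s)-Y^\kappa(s)\|\le r(1+\kappa s)$. Integration of (\ref{eq:contract}) then gives
\begin{equation}
\frac{\eta_0}{48}\int_0^t(\sigma(s)-\sigma_\nu)^2ds\le\frac12r^2(1+\kappa t)^2 .
\label{eq:dissip}
\end{equation}
At $\alpha=\alpha_c$ choose $\kappa=1/t$. Then $r^2=O(t^{4/5})$ by (\ref{eq:eos}), and $\sigma_\nu\to\sigma_c$. Since $\sigma(s)$ is bounded, the time average of $\sigma^2(s)$ tends to $\sigma_c^2$.

Now fix a small $\epsilon<0$. The left side of (\ref{eq:eos}) is positive, so $\Lambda$ and $r$ stay bounded as $\kappa\to0$. Let $\kappa\to0$ along a sequence on which $\sigma_\nu$ converges, and call the limit $\sigma_\alpha$. By (\ref{eq:dissip}), $\int_0^\infty(\sigma(s)-\sigma_\alpha)^2ds<\infty$. So the stationary volatility exists and equals $\sigma_\alpha^2$.

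To find its asymptotic form, choose for each $\epsilon$ a member of this sequence with $|\sigma_\nu^2-\sigma_\alpha^2|\le|\epsilon|$ and $\kappa(1+\Lambda)\le\epsilon^2$. As $\epsilon\uparrow0$ we have $\Theta\to\Theta_c$, and (\ref{eq:eos}) gives
\[
\Theta/\Lambda\sim(|\epsilon|/2b)^{2/3},\qquad \log\Lambda\sim\tfrac23\log(1/|\epsilon|).
\]
By Lemma \ref{le:layer}, $D_1\sim2w\varphi(w)(\Theta/\Lambda)\log\Lambda$, which dominates both $|\epsilon|$ and $1/\Lambda$. Since $w(2-\alpha_c)=2\varphi(w)$, equation (\ref{eq:omega}) yields $\omega-w\sim\frac12w^3(\Theta/\Lambda)\log\Lambda$. Finally, by (\ref{eq:sigmanu}),
\begin{equation}
\sigma_\nu^2-\sigma_c^2\sim\frac{\alpha_c}{w^3}(\omega-w)\sim\frac{\alpha_c\Theta}{2\Lambda}\log\Lambda .
\label{eq:excess}
\end{equation}
This is (\ref{eq:cusp}).
\end{proof}

\section{Relation with Previous Work}

\subsection{Truncations of the Kramers--Moyal Expansion}

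At fixed $t$ the martingale part of (\ref{eq:jump}) has squared norm $O(\eta)$. By Gronwall's inequality the game therefore converges, as $\eta\to0$ and uniformly in $N$, to the flow $dy/dt=-B(y)$. This is the deterministic theory of \cite{CMZ}. Theorem \ref{th:main}(a) is uniform in $\eta$, so it applies to this flow with $\eta=0$ in (\ref{eq:ODE}). The outcome is:
\begin{center}
\begin{tabular}{lcc}
 & $H$ at $\alpha_c$ & relaxation time\\ \hline
on-line game, fixed $0<\eta\le\eta_0$ & $t^{-6/5}$ & $|\alpha-\alpha_c|^{-5/3}$\\
deterministic truncation & $t^{-4/3}$ & $|\alpha-\alpha_c|^{-3/2}$
\end{tabular}
\end{center}
This sharpens the conclusion of \cite{CH} that the deterministic theory misrepresents the dynamics. However small the learning rate, the diffusion term changes the critical exponents. By Proposition \ref{pr:red}, the higher terms affect neither $H$ nor $\sigma$.

The mechanism in step 2 of that proposition is due to Coolen and Heimel \cite{CH}, who found that only two moments of their Poisson variables enter the theory. Fan and Wang \cite{FW} proved the analogous fact for stochastic gradient descent in least squares regression.

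\subsection{Stationary Theories}

Equation (\ref{eq:sde}) is the Langevin equation proposed by Marsili and Challet \cite{MC}, with the instantaneous volatility in place of the stationary one. They also identified its Gibbs measure and the self-consistent temperature. Below $\alpha_c$ they evaluated it by Monte Carlo sampling and by an expansion in the learning rate. An infinite slope at $\alpha_c$ was noticed in \cite{MC2}, in a stability threshold computed from the deterministic theory. Score discounting has been studied as a model in its own right, for example in \cite{CDMP}. We know of no earlier prediction of (\ref{eq:crit}), (\ref{eq:scaling}) or (\ref{eq:cusp}).

Our results agree with the stationary solution of \cite{CH} where the two overlap. The plateau $\epsilon^2/(8\alpha_cw^2)$ is the leading term of their long-time bid correlation $\frac12(1+c)/(1+\chi)^2$. Their approximate volatility adds $\frac12(1-c)$ to this, and tends to $\sigma_c^2$ as $\alpha\downarrow\alpha_c$. They asked whether its disagreement with simulations close to the transition reflects a failure of the formula or a lack of equilibration. Under our assumptions, Theorem \ref{th:cusp} shows that the formula is exact at $\alpha_c$ itself, and Corollary \ref{cor:scaling} gives the diverging time which the predictability needs to equilibrate.

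\subsection{Origin of the Methods}

Three results are imported: state evolution, the solution of the Shcherbina--Tirozzi model, and Gordon's inequality. The hard wall measure in Lemma \ref{le:layer} is familiar from Gardner's theory of the perceptron \cite{Gar}. Comparing a gradient flow with a family of ridge-regularized problems is a known device in statistics \cite{AKT}. Here Lemma \ref{le:align} makes the comparison asymptotically exact. The passage from (\ref{eq:ineq2}) to the limiting flow adapts B\'enilan's uniqueness argument for integral solutions \cite{Ben}.

\section{Discussion}

For unbiased initial scores, smooth additive noise with exponentially bounded tails, and $\eta\le\eta_0$, we have reduced the critical dynamics of the predictability to the single equation (\ref{eq:ODE}). Each of its terms has a simple origin. The first is the predictability which the agents cannot remove, or below $\alpha_c$ their surplus capacity for removing it. The second comes from the agents on the verge of freezing, whose scores diffuse because the information and the decisions are random. The third comes from the rounding of the decision rule.

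The second term eventually dominates the third for every $\eta>0$, but the crossover can be slow. For logit choice it occurs at $\beta t$ of order $(\eta\beta)^{-9}$, and at roughly $\beta t=10^8$ for $\eta\beta=3/2$. Simulations in the range covered by Theorem \ref{th:main}(a) should therefore be compared with the full equation (\ref{eq:ODE}), rather than with a pure power law.

Two natural extensions remain conjectures. First, the constants in (\ref{eq:crit}), (\ref{eq:scaling}) and (\ref{eq:cusp}) contain neither $\eta$ nor $T$, so we expect these laws to hold at all learning rates and in the noiseless game. For $T>0$, Theorem \ref{th:main}(b) reduces the first two laws to a bound on the relaxation of the volatility. Second, (\ref{eq:excess}) suggests that at $\alpha_c$ the instantaneous volatility approaches its limit from above, as $t^{-2/5}\log t$. This would explain why measured volatilities near the transition converge so slowly, but the estimate (\ref{eq:dissip}) is not fine enough to prove it. We have also not treated finite $N$ corrections, biased initial scores, or real market histories.

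\end{document}
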